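# Learning Optimal Defenses from Unseen Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

A Reinforcement Learning (RL) agent under attack sees what happens to it, but not what the attacker did. We ask whether such a victim can learn its optimal defense from the optimal attacker in a linear environment of dimension $d$, where hiding the executed action also hides its features. We show that the answer depends on the number $k$ of actions the attacker may substitute for the victim's choice. For fixed $k$, horizon $H$ and accuracy, $\Omega(d^k)$ episodes are necessary and $\tilde O(d^{k+3})$ suffice, provided the attacker breaks ties in a fixed order. The upper bound is independent of the numbers of states and actions, and it extends to simultaneous state and reward attacks. It relies on the optimal attack being deterministic. Already for $k=2$, an attacker with $t$ coin tosses per step raises the exponent to $2^t+O(1)$, and an attacker that concedes only $(3/4)^H$ of its payoff forces $e^{\Omega(d)}$ episodes.

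## 1 Introduction

An agent deployed in a hostile setting rarely has a model of its environment, so it must learn its defense while being attacked. McMahan et al. (2024) give a general framework for this interaction. The attacker manipulates the information passing between the victim and the environment, and it finds a deterministic optimal attack by solving a meta-MDP. The victim's optimal defense is its Stackelberg strategy in the induced turn-based game. They stress that a learning victim cannot observe the manipulations.

Their treatment of attacks extends to linear environments, but their efficient defenses are tabular. There is a real obstacle here. Linear RL regresses outcomes on the features of the executed action, and under an action attack the victim does not know which action that was. Its outcomes need not be linear in the features of the action it chose.

This raises a natural question: *in a linear environment, does the optimal attack give away the optimal defense?* The attacker shows the victim the worst case of every policy it tries, which should help. It also controls which features generate the data, which should not.

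**Our Contributions.** We determine the dependence on dimension up to a factor $\tilde O(d^3)$. Let $k$ bound the number of feasible replacements for an action. With the other parameters fixed, the required numbers of episodes are as follows.

| Attacker | Necessary | Sufficient |
|---|---|---|
| Optimal, ties broken in a fixed order | $\Omega(d^k)$ | $\tilde O(d^{k+3})$ |
| $k=2$, $t$ coins per step, rules from a known class of size at most $2^d$ | $\Omega(d^{2^t+1})$ | $\tilde O(d^{2^t+4})$ |
| $k=2$, randomized, within $(3/4)^H$ of optimal | $e^{\Omega(d)}$ | |

On the victim's side, both upper bounds come from one algorithm. Its sample complexity is polynomial in $d$, $H$ and $1/\epsilon$ for fixed $k$ or $t$. State attacks multiply the bound only by the number of feasible replacement states, up to logarithms, and reward attacks do not change it. The main tool is a one-sided confidence bound that never identifies the executed action.

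On the attacker's side, determinism is harmless against a fixed victim but costly against a learning one. In the same environments, an exponentially small concession turns polynomial sample complexity into exponential.

### Related Work

When the opponent's actions are visible, linear turn-based games can be learned with regret polynomial in $d$ and $H$ against any opponent (Xie et al. 2020). For hidden actions, Tian et al. (2021) gave sublinear regret against the minimax value in tabular games. Appel and Kosoy (2025) and Liu et al. (2026) obtained square-root rates. The closest model to ours is that of Sun and Wang (2026), whose attacker secretly overwrites a planned action. These guarantees allow arbitrary opponents, but they grow polynomially with the numbers of states and actions. We remove that dependence for the optimal attacker, and we show that it cannot be replaced by a polynomial in $d$ and $H$ for nearly optimal ones.

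Existing linear results with hidden opponents keep the learner's own view linear. Cui, Zhang, and Du (2023) assume this of each player's marginal problem. In the bilinear games of Ito et al. (2026), it holds because the opponent moves simultaneously. In robust linear bandits (Kosoy 2024), the observed outcome distribution satisfies linear equations. An attacker that reacts to the chosen action breaks these properties.

Zhao et al. (2023) show that a best-responding *helper* can make a linear Stackelberg game exponentially hard. Their hard reward is a maximum of two linear functions, that is, a ReLU bandit (Dong, Yang, and Ma 2021). We show that a minimum of two linear functions behaves differently.

We borrow several ideas. Multiplying linear residuals to eliminate a hidden label comes from generalized PCA (Vidal, Ma, and Sastry 2005). Our exploration combines barycentric spanners (Awerbuch and Kleinberg 2004), a dominating measure as in coverability (Xie et al. 2023), and optimistic exponential weights as in Zhang (2022). Our exponential lower bound uses nearly orthogonal vectors as in Du et al. (2020) and geometric decay of survival as in Wang, Wang, and Kakade (2021).

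## 2 Hidden Attack Surfaces

**Linear Environments.** The environment $M$ is a fully observable MDP with horizon $H$ and initial distribution $\mu$. Its state set $\mathcal S$, action set $\mathcal A$ and reward set $\mathcal R\subseteq[0,1]$ are finite but arbitrarily large. For a feature map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$, let
$$\mathcal F=\{\langle\phi(\cdot,\cdot),w\rangle : w\in\mathbb R^d\},\qquad \mathcal F_H=\{f\in\mathcal F: 0\le f\le H\}.$$
We assume that $P_h(s'\mid\cdot,\cdot)$ and $R_h(r\mid\cdot,\cdot)$ belong to $\mathcal F$ for all $h,s',r$.

**Adversarial Interaction.** The attacker is limited by nonempty feasibility sets $\mathcal B$. Step $h$ proceeds as follows.

1. The attacker changes the state $s_h$ to $s_h^\dagger\in\mathcal B(s_h)$.
2. The victim sees $s_h^\dagger$ and chooses $a_h\sim\pi_h(s_h^\dagger)$.
3. The attacker changes $a_h$ to $a_h^\dagger\in\mathcal B(s_h^\dagger,a_h)$. Then $M$ generates $r_h$ and $s_{h+1}$ from $(s_h^\dagger,a_h^\dagger)$.
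4. The attacker changes $r_h$ to $r_h^\dagger\in\mathcal B(r_h)\subseteq\mathcal R$, which the victim receives.

The victim observes only $(s_h^\dagger,a_h,r_h^\dagger)$. As in the efficient defenses of McMahan et al., there are no observation attacks. Write
$$k=\max_{s,a}|\mathcal B(s,a)|,\qquad \ell=\max_s|\mathcal B(s)|.$$
The victim knows $\phi$, $H$, $\ell$ and the sets $\mathcal B(s,a)$, each given as an ordered list.

An *attack* $\nu$ specifies three possibly randomized maps for each step: $s\mapsto s^\dagger$, $(s^\dagger,a)\mapsto a^\dagger$ and $r\mapsto r^\dagger$. We call the second map the *action rule*. The victim's value is $V^{\pi,\nu}=\mathbb E\sum_h r_h^\dagger$.

**Optimal Attack and Defense.** For $f\in\mathcal F$ and an action rule $\sigma$, define
$$\underline f(s,a)=\min_{b\in\mathcal B(s,a)}f(s,b),\qquad f_\sigma(s,a)=\mathbb E_{b\sim\sigma(s,a)}f(s,b).$$
The optimal defense value $V^*=\max_\pi\min_\nu V^{\pi,\nu}$ is given by backward induction. Starting from $V^*_{H+1}=0$,
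$$f_h^*(s,b)=\mathbb E\Big[\min\mathcal B(r)+\min_{s^\dagger\in\mathcal B(s')}V^*_{h+1}(s^\dagger)\ \Big|\ s,b\Big],\qquad Q_h^*=\underline{f_h^*},\qquad V_h^*(s)=\max_aQ_h^*(s,a).\tag{1}$$
Then $V^*=\mathbb E_{s\sim\mu}\min_{s^\dagger\in\mathcal B(s)}V_1^*(s^\dagger)$. Linearity gives $f_h^*\in\mathcal F_H$.

Replacing the maximum in (1) by an average over $\pi_h(s)$ defines $f_h^\pi\in\mathcal F_H$. The *optimal attack* on $\pi$ selects a minimizer in each minimum of that recursion, taking the earliest listed action in a tie. It solves the meta-MDP of a completely adversarial attacker.

**Victim's Goal.** An *attacker* is a map $\pi\mapsto\nu(\pi)$, which may depend on $M$. It is *$\eta$-optimal* if $V^{\pi,\nu(\pi)}\le\min_\nu V^{\pi,\nu}+\eta$ for every $\pi$. The *optimal attacker* always plays the optimal attack.

**Definition 1 (Defense Learning Problem).** In each episode, the victim deploys a Markovian policy $\pi$ of its choice and faces $\nu(\pi)$. It *$\epsilon$-learns* in $T$ episodes if, after at most $T$ episodes, it outputs a policy $\hat\pi$ that with probability at least $1-\delta$ satisfies
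$$V^{\hat\pi,\nu(\hat\pi)}\ge V^*-\epsilon.$$

Against the optimal attacker, this means that $\hat\pi$ is an $\epsilon$-optimal defense against every attack. Against other attackers the requirement is weaker, which only strengthens our lower bounds. The lower bounds take $\delta=1/3$.

## 3 Concealing Attacks

All constructions in this section use only action attacks, and the attacker may always leave the action unchanged. Proofs are in Appendix A.

**The Optimal Attacker.** Suppose the victim orders a part from a group of $k$ suppliers, and the attacker secretly picks which one fills the order. Exactly $k$ of the $d$ suppliers are good. The optimal attacker makes a group with one bad supplier look the same as a group with $k$ of them. The victim must therefore search over groups.

**Theorem 1.** *Let $1\le k<d$ and $\epsilon\le1/12$. There is a family of $d$-dimensional linear environments with $H=1$ in which $\epsilon$-learning against the optimal attacker requires at least $\binom dk/(648\epsilon^2)$ episodes.*

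**Nearly Optimal Attackers.** By randomizing between two replacements, an attacker can raise every wrong action to the same level of success. In a single step this is expensive. Over many steps it is almost free, since a victim that keeps choosing wrong actions is eventually stopped anyway.

**Theorem 2.** *Let $d,H\ge3$ and $N=\lfloor e^{(d-2)/64}\rfloor$. There is a family of $d$-dimensional linear environments with two states and $k=2$, each with a $(3/4)^H$-optimal attacker, in which $\frac12$-learning requires at least $(2N-3)/9$ episodes.*

**Simple Attackers.** The following definition measures what separates these two attackers.

**Definition 2 (Simple Class).** A class $\Sigma$ of action rules is *$(K,m)$-simple*, for $K,m\ge1$, if:

- at each pair $(s,a)$, its rules produce at most $K$ distinct distributions;
- on any $n\ge1$ pairs, its rules have at most $(Kn)^m$ distinct restrictions.

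An attacker *uses* $\Sigma$ if all action rules of every $\nu(\pi)$ lie in $\Sigma$. Its state and reward maps are unrestricted.

**Proposition 1.** *For $f\in\mathcal F$, let $\sigma^f(s,a)$ be the earliest minimizer of $f(s,\cdot)$ in $\mathcal B(s,a)$. The class $\{\sigma^f:f\in\mathcal F\}$ is $(k,2d)$-simple, and the optimal attacker uses it.*

This class is known to the victim, since it depends only on $\phi$ and the lists $\mathcal B(s,a)$.

Now let $k=2$, and suppose the attacker tosses $t$ fair coins per step. Its probabilities are multiples of $2^{-t}$, so $K=2^t+1$. Each additional probability is as useful to it as an additional replacement action.

**Theorem 3.** *Let $2\le K\le d-2$ and $\epsilon\le1/(6K)$. There are a family of $d$-dimensional linear environments with $H=1$ and $k=2$, and a known $(K,d)$-simple class $\Sigma$, such that $\epsilon$-learning against attackers using $\Sigma$ requires at least $\binom{d-1}{K}/(648\epsilon^2)$ episodes. The class has at most $2^d$ rules, and all their probabilities are multiples of $1/(K-1)$.*

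Theorems 1 and 3 extend to every horizon by appending steps with zero reward.

## 4 Learned Defense

We now show that the exponents in Theorems 1 and 3 are correct up to an additive constant. Proofs are in Appendix B.

**One-Sided Certificates.** The victim cannot hope to estimate $M$, because the attacker may never execute some actions. It only needs to refute hypotheses that promise too much.

Suppose the pair $x=(s,a)$ has mean outcome $y(x)$. A hypothesis $f$ fits the data if *one* of the $K$ possible manipulations has predicted value near $y(x)$. It promises too much if *all* of them have predicted value above $y(x)$. The product of the $K$ residuals separates these cases, and it is a polynomial of degree at most $K$ in the parameters of $f$. This gives a confidence bound that holds even when a different hypothesis is used at each $x$.

**Lemma 1 (Certificate).** *Let $\Sigma$ be $(K,m)$-simple, let $\rho$ be a distribution on $\mathcal S\times\mathcal A$, and let $y:\mathcal S\times\mathcal A\to[0,H]$. Suppose that $\mathcal C\subseteq\mathcal F_H\times\Sigma$ is nonempty and that $\mathbb E_\rho(f_\sigma-y)^2\le H^2\beta$ for all $(f,\sigma)\in\mathcal C$. Put $\hat Q(x)=\sup_{(f,\sigma)\in\mathcal C}\underline f(x)$ and $D=\binom{d+K}{K}$. Then*
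$$\mathbb E_\rho(\hat Q-y)_+\le H(D\beta)^{1/(2K)}.$$

**Exploration.** Each change of policy may change the attack, so each certificate uses a fresh batch, whose size is proportional to $D$. To avoid a second factor of $D$, the number of batches must not grow with $K$.

We achieve this by keeping a separate pool of hypotheses at every state. The victim samples from that pool, favoring hypotheses that promise more. If the policy underperforms, the batch refutes a noticeable fraction of the weight at the visited states. Linearity prevents the attacker from continually diverting the victim to fresh states.

The parameters are
$$\alpha=\frac{\epsilon}{32H},\qquad \lambda=\frac d\alpha\ln\frac{3H}\alpha,\qquad \beta=\frac1D\Big(\frac\alpha H\Big)^{2K}.$$
Let $\mathcal G\subseteq\mathcal F_H$ be an $\alpha$-net in the supremum norm. The usual volume bound gives $|\mathcal G|\le(3H/\alpha)^d$. For $f\in\mathcal G$, let $v_f(s)=\max_a\underline f(s,a)$ and fix a maximizer $a_f(s)$. The round limit $J$ and batch size $n$ are set in Appendix B.

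**Algorithm 1: Defense by Refutation.** Initialize $\bar Q_h\equiv H$ for all $h$. Repeat for at most $J$ rounds:

1. For every $h$ and $s$, form the pool
$$\mathcal G_h(s)=\{f\in\mathcal G: v_f(s)\le\bar Q_h(s,a_f(s))+\alpha\}.$$
Abort if a pool is empty.
2. Set $U_{H+1}=0$ and
$$W_h(s)=\frac1\lambda\ln\sum_{f\in\mathcal G_h(s)}e^{\lambda v_f(s)},\qquad U_h(s)=\min\{H-h+1,\ W_h(s)+\alpha\}.$$
3. Let $\pi_h(s)$ draw $f\in\mathcal G_h(s)$ with probability proportional to $e^{\lambda v_f(s)}$ and play $a_f(s)$. Deploy $\pi$ for $n$ episodes.
4. If the batch average of $U_1(s_1^\dagger)-\sum_hr_h^\dagger$ is at most $\epsilon/2$, output $\pi$ and stop.
5. For each $h$, let $\mathrm{Err}_h(f,\sigma)$ be the batch average of
$$H^{-2}\big(f_\sigma(s_h^\dagger,a_h)-r_h^\dagger-U_{h+1}(s_{h+1}^\dagger)\big)^2.$$
Let $\mathcal C_h$ contain the pairs in $\mathcal F_H\times\Sigma$ with $\mathrm{Err}_h(f,\sigma)\le\inf\mathrm{Err}_h+\beta/4$.
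6. Set $\hat Q_h=\sup_{(f,\sigma)\in\mathcal C_h}\underline f$ and update $\bar Q_h\leftarrow\min\{\bar Q_h,\hat Q_h\}$.

**Theorem 4.** *Let $\epsilon,\delta\in(0,1)$, and suppose the attacker uses a known $(K,m)$-simple class. Algorithm 1 $\epsilon$-learns in*
$$O\left(\ell K d^2(d+m)\binom{d+K}{K}\Big(\frac{32H^2}{\epsilon}\Big)^{2K+2}\iota^2\right)$$
*episodes, where $\iota=\ln\frac{2dHKm\ell}{\epsilon\delta}$ and the implied constant is absolute.*

Proposition 1 and Theorems 1 and 4 together answer our question.

**Corollary 1.** *Fix $k,\ell,H$ and $\epsilon\le1/12$, and let $\delta=1/3$. The worst-case number of episodes needed to learn an $\epsilon$-optimal defense from the optimal attacker is $\Omega(d^k)$ and $O(d^{k+3}\log^2d)$.*

In particular, the environments of Theorem 2 are learnable in $\mathrm{poly}(d,H)$ episodes when the attacker is exactly optimal. Taking $K=2^t+1$ and $m=d$ in Theorems 3 and 4 gives the second row of the table.

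**Remark 1 (Ties).** The fixed order is needed only for Proposition 1. An optimal attacker that breaks ties uniformly at random uses a $(2^k-1,2d)$-simple class, by the same proof. Arbitrary strategic tie-breaking is not covered.

## 5 Conclusions

We studied whether a victim can learn its optimal defense in a linear environment without seeing the manipulations. Against the optimal attacker it can, and the exponent of the dimension equals the number of feasible action replacements up to an additive three. State and reward attacks leave this exponent bound unchanged. A nearly optimal attacker can instead conceal the defense for exponentially many episodes. Learning guarantees against the optimal attack therefore need not survive even a very small departure from it.

Our guarantees concern samples, and Algorithm 1 is not computationally efficient. We also leave open the factor $d^3$, arbitrary tie-breaking, and whether the exponent of $H/\epsilon$ must grow with $k$.

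## Appendix A: Proofs for Concealing Attacks

We first record the standard bandit testing argument.

**Lemma 2.** *Let $\epsilon\le1/12$ and $\Delta=3\epsilon$. Consider $N\ge2$ instances with one state and $H=1$, whose common action set is partitioned into $N$ groups. In instance $j$, suppose that $V^*=\frac12+\Delta$ and that, under every policy, the attacked reward is Bernoulli with mean $\frac12+\Delta$ in group $j$ and $\frac12$ elsewhere. Then $\epsilon$-learning in all instances requires $T\ge N/(648\epsilon^2)$.*

*Proof.* Success in instance $j$ is the event $E_j$ that the output puts mass at least $2/3$ on group $j$. These events are disjoint. Let $\mathbb P_0$ be the law of the run when all means are $\frac12$, and let $T_j$ count the plays of group $j$.

We have $\mathrm{kl}(\frac12,\frac12+\Delta)=-\frac12\ln(1-4\Delta^2)\le4\Delta^2$. The chain rule and Pinsker's inequality give
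$$\mathbb P_j(E_j)\le\mathbb P_0(E_j)+\sqrt{2\Delta^2\,\mathbb E_0T_j}.$$
Averaging over $j$ yields $\frac23\le\frac1N+\sqrt{2\Delta^2T/N}$. Since $N\ge2$, we get $T\ge N/(72\Delta^2)$. ∎

**Proof of Theorem 1.** There is one state. The actions are pairs $(I,i)$ with $I\subseteq[d]$, $|I|=k$ and $i\in I$. Set $\phi(I,i)=e_i$, and let the attacker replace $i$ by any element of $I$.

For a hidden $k$-set $I^*$, the reward is Bernoulli with mean $\frac12+\Delta\mathbf 1\{i\in I^*\}$, where $\Delta=3\epsilon$. Every function of $i$ lies in $\mathcal F$, so the environment is linear.

Every $I\ne I^*$ contains an element outside $I^*$. Under the optimal attack, group $I$ therefore has mean $\frac12+\Delta\mathbf 1\{I=I^*\}$. Apply Lemma 2 with $N=\binom dk$. ∎

**Proof of Theorem 2.** Let $p=d-2$, and draw $N$ vectors independently and uniformly from $\{\pm p^{-1/2}\}^p$. By Hoeffding's inequality, a given pair has $|\langle z,z'\rangle|>\frac14$ with probability at most $2e^{-p/32}$. Since $N(N-1)e^{-p/32}<1$, there is a set $Z$ of $N$ unit vectors whose pairwise inner products lie in $[-\frac14,\frac14]$.

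*The environment.* The states are alive and dead, and the victim starts alive. The actions are pairs $(z,\kappa)\in Z\times\{\frac25,\frac23\}$, and the attacker may change $\kappa$. Set
$$\phi(\text{alive},(z,\kappa))=(\kappa z,\kappa,1),\qquad\phi(\text{dead},\cdot)=(0,1,1).$$
For a hidden $z^*\in Z$, let $u=\langle\phi,(z^*,-1,1)\rangle$. This equals $0$ in the dead state and $1-\kappa(1-\langle z,z^*\rangle)\in[\frac16,1]$ in the alive state.

The next state is alive with probability $u$. Rewards are $0$ before step $H$ and Bernoulli with mean $u$ at step $H$. Both $u$ and the constant $1$ lie in $\mathcal F$, so the environment is linear. Always choosing $z^*$ shows that $V^*=1$.

*The attacker.* When the victim chooses $z\ne z^*$, the masking attack $\nu^\circ$ randomizes $\kappa$ so that
$$\mathbb E\kappa=\frac1{2(1-\langle z,z^*\rangle)}\in\Big[\frac25,\frac23\Big].$$
It leaves actions with $z=z^*$ unchanged. In the alive state, every $z\ne z^*$ then succeeds with probability exactly $\frac12$.

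Let $\pi_h(z)$ be the probability that $\pi$ chooses $z$ when alive at step $h$. Say that $\pi$ *favors* $z$ if $\frac1H\sum_h\pi_h(z)>\frac12$. A policy favors at most one vector. The attacker plays the optimal attack if $\pi$ favors $z^*$, and plays $\nu^\circ$ otherwise. In the second case, the AM–GM inequality gives
$$V^{\pi,\nu^\circ}=\prod_{h=1}^H\frac{1+\pi_h(z^*)}2\le\Big(\frac34\Big)^H.\tag{2}$$
All values are nonnegative, so the attacker is $(3/4)^H$-optimal.

*The bound.* Run the victim for at most $T$ episodes in a reference process where every action taken while alive succeeds with probability $\frac12$. Call $z$ *touched* if it is chosen while alive, or is favored by a deployed policy or by the output. An episode has fewer than two alive steps in expectation. Thus at most $2T+(T+1)$ vectors are touched in expectation.

The real run can be coupled to agree with the reference run unless $z^*$ is touched. If $z^*$ is untouched, (2) bounds the output's value by $(3/4)^H<\frac12$, so the victim fails. For uniformly random $z^*$, the success probability is therefore at most $(3T+1)/N$. Requiring this to be at least $2/3$ gives the claim. ∎

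**Proof of Proposition 1.** The rules are deterministic, so they take at most $k$ values at each pair. The optimal attack on $\pi$ uses $\sigma^f$ with $f=f_h^\pi$ at step $h$.

On $n$ pairs, the rule for $f=\langle\phi,w\rangle$ is determined by the signs in $\{-,0,+\}$ of at most $L=n\binom k2$ linear forms in $w$. Let $S(L,d)$ be the largest possible number of sign patterns. Adding a nonzero form splits only those cells that meet its kernel, each into at most three parts. Hence
$$S(L,d)\le S(L-1,d)+2S(L-1,d-1),\qquad S(0,d)=S(L,0)=1.$$
Induction gives $S(L,d)\le(2L+1)^d\le(nk^2)^d\le(kn)^{2d}$. ∎

**Proof of Theorem 3.** There is one state. The actions are pairs $(I,i)$ with $I\subseteq[d-1]$, $|I|=K$ and $i\in\{0,1\}$. Set $\phi(I,i)=(\mathbf 1_I,i)$, and let the attacker change $i$. Constants lie in $\mathcal F$ because the coordinates of $\mathbf 1_I$ sum to $K$.

Let $\Delta=3\epsilon$. For a hidden $K$-set $I^*$, the reward is Bernoulli with mean
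$$\tfrac12+\Delta\big(|I\cap I^*|-(K-1)(1-i)\big).$$
This function is in $\mathcal F$, and it lies in $[0,1]$ because $\Delta K\le\frac12$. The worst replacement is always $i=0$, so $V^*=\frac12+\Delta$.

If $I\ne I^*$, the attacker executes $i=0$ with probability $|I\cap I^*|/(K-1)$, which gives mean $\frac12$. If $I=I^*$, it executes $i=0$, which gives mean $\frac12+\Delta$.

Let $\Sigma$ consist of these rules, one for each $I^*$. Their probabilities are multiples of $1/(K-1)$, and $|\Sigma|\le2^d\le(Kn)^d$. Thus $\Sigma$ is $(K,d)$-simple. Apply Lemma 2 with $N=\binom{d-1}K$. ∎

## Appendix B: Proofs for Learned Defense

**Proof of Lemma 1.** For $x=(s,a)$, list the distributions that $\Sigma$ produces at $x$ as $\xi_1(x),\dots,\xi_K(x)$, with repetitions if needed. For $f\in\mathcal F_H$, define
$$p_f(x)=\prod_{i=1}^K\frac{\mathbb E_{b\sim\xi_i(x)}f(s,b)-y(x)}H.$$

Each factor lies in $[-1,1]$. For $(f,\sigma)\in\mathcal C$, one factor equals $(f_\sigma(x)-y(x))/H$. Therefore
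$$\mathbb E_\rho\,p_f^2\le\beta.\tag{3}$$
Every factor is also at least $(\underline f(x)-y(x))/H$. Therefore
$$\Big(\frac{(\underline f(x)-y(x))_+}H\Big)^{2K}\le p_f(x)^2.\tag{4}$$

Write $f=\langle\phi,w\rangle$. Then $p_f(x)$ is a polynomial of degree at most $K$ in $w$, with coefficients depending only on $x$. There are $D$ monomials of degree at most $K$, so all the functions $p_f$ lie in one linear space of dimension at most $D$.

Restrict this space to the support of $\rho$, and take a basis $e_1,\dots,e_{D'}$ that is orthonormal in $L^2(\rho)$, with $D'\le D$. By (3) and Cauchy–Schwarz, every $(f,\sigma)\in\mathcal C$ satisfies
$$p_f(x)^2\le\beta\sum_je_j(x)^2$$
on the support. The right side does not depend on $f$. Taking the supremum in (4) and then expectations gives
$$\mathbb E_\rho\big((\hat Q-y)_+/H\big)^{2K}\le D\beta.$$
Jensen's inequality completes the proof. ∎

We use the following special case of Theorem 11.4 of Györfi et al. (2002).

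**Lemma 3 (Least Squares).** *There is an absolute constant $c\ge1$ with the following property. Let $(x_j,Y_j)_{j\le n}$ be i.i.d. with $Y_j\in[0,1]$ and regression function $y$. Let $\mathcal H$ be a class of $[0,1]$-valued functions whose empirical $L^1$ covering number at radius $u$ is at most $\mathcal N(u)$ on any $n$ points. For $\tau>0$, with probability at least $1-c\,\mathcal N(\tau/c)e^{-\tau n/c}$, every $g\in\mathcal H$ satisfies*
$$\frac1n\sum_j\big[(g(x_j)-Y_j)^2-(y(x_j)-Y_j)^2\big]\ge\frac12\mathbb E(g-y)^2-\tau.$$

The next lemma limits where the attacker can send the victim.

**Lemma 4.** *For each $h$, there is $\omega_h:\mathcal S\to[0,\infty)$ with $\sum_s\omega_h(s)\le d\ell$ such that $\Pr(s_h^\dagger=s)\le\omega_h(s)$ under every policy and attack.*

*Proof.* Choose pairs $x_1,\dots,x_{d'}$, with $d'\le d$, whose features form a basis of maximum volume for the span of all features. By Cramer's rule, every feature vector is a combination of these with coefficients in $[-1,1]$. For $h>1$ and every pair $x$, linearity then gives
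$$P_{h-1}(s'\mid x)\le\omega_h^0(s'):=\sum_iP_{h-1}(s'\mid x_i).$$
Put $\omega_1^0=\mu$. Each $\omega_h^0$ has mass at most $d$ and dominates the law of $s_h$. Now set $\omega_h(s)=\sum_{s':\,s\in\mathcal B(s')}\omega_h^0(s')$. ∎

**Proof of Theorem 4.** Set
$$J=\Big\lfloor\frac{16H^3d\ell\lambda}{\epsilon}\Big\rfloor+1=O\Big(\frac{\ell d^2H^4\iota}{\epsilon^2}\Big),\qquad n=\Big\lceil\frac{CK(d+m)\iota}{\beta}\Big\rceil,$$
where $C$ is a sufficiently large absolute constant. The product $Jn$ satisfies the stated bound.

*Step 1: each regression is well specified.* Condition on all earlier rounds. Then $\pi$, the functions $U_h$ and the attack $\nu=\nu(\pi)$ are fixed, and the episodes of the current round are i.i.d. Let $\sigma_h$ be the action rule of $\nu$ at step $h$. Define
$$f_h^\circ(s,b)=\sum_rR_h(r\mid s,b)\,\mathbb E_\nu[r^\dagger\mid r]+\sum_{s'}P_h(s'\mid s,b)\,\mathbb E_\nu[U_{h+1}(s^\dagger)\mid s'].$$
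The two conditional expectations do not depend on $(s,b)$, and $0\le U_{h+1}\le H-h$. Hence $f_h^\circ\in\mathcal F_H$.

The regression function of $r_h^\dagger+U_{h+1}(s_{h+1}^\dagger)$ on $x_h=(s_h^\dagger,a_h)$ is $y_h=(f_h^\circ)_{\sigma_h}$.

*Step 2: the good event.* Apply Lemma 3 to $\{f_\sigma/H:(f,\sigma)\in\mathcal F_H\times\Sigma\}$ with $\tau=\beta/4$. Combining a supremum-norm net for $\mathcal F_H$ with Definition 2 gives $\mathcal N(u)\le(Kn)^m(3/u)^d$ for $u\le1$. Except with probability
$$c(Kn)^m(12c/\beta)^de^{-\beta n/(4c)},$$
all pairs $(f,\sigma)$ satisfy
$$\mathrm{Err}_h(f,\sigma)-\mathrm{Err}_h(f_h^\circ,\sigma_h)\ge\frac{\mathbb E(f_\sigma-y_h)^2}{2H^2}-\frac\beta4.$$

The right side is at least $-\beta/4$, so $(f_h^\circ,\sigma_h)\in\mathcal C_h$. For members of $\mathcal C_h$ the left side is at most $\beta/4$, so $\mathbb E(f_\sigma-y_h)^2\le H^2\beta$. Lemma 1 and the choice of $\beta$ give
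$$\hat Q_h\ge\underline{f_h^\circ}\ \text{ everywhere},\qquad\mathbb E\big(\hat Q_h(x_h)-y_h(x_h)\big)_+\le\alpha.\tag{5}$$
Here and below, expectations are over a fresh episode of $(\pi,\nu)$, with $\hat Q_h$ held fixed.

Let $\Gamma=\mathbb E\,U_1(s_1^\dagger)-V^{\pi,\nu}$. By Hoeffding's inequality, the average in line 4 is within $\epsilon/4$ of $\Gamma$, except with probability $2e^{-n\epsilon^2/(32H^2)}$.

We have $\ln(1/\beta)=O(K\iota)$, $\ln J=O(\iota)$ and $\beta\le\epsilon^2/H^2$. For large $C$, the failure probabilities therefore sum to at most $\delta$ over all steps and rounds. Assume from now on that none of these failures occurs.

*Step 3: optimism.* We claim that $\bar Q_h\ge Q_h^*$ throughout the run. This holds initially, so suppose it holds at the start of a round.

Let $f\in\mathcal G$ be within $\alpha$ of $f_h^*$. At every state,
$$V_h^*(s)-\alpha\le v_f(s)\le Q_h^*(s,a_f(s))+\alpha\le\bar Q_h(s,a_f(s))+\alpha.$$
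Thus $f\in\mathcal G_h(s)$, so the pool is nonempty. Moreover, $W_h(s)\ge v_f(s)$, so $U_h\ge V_h^*$.

Comparing Step 1 with (1) now shows that $f_h^\circ\ge f_h^*$. By (5), $\hat Q_h\ge Q_h^*$, so the update preserves the claim.

If the algorithm stops, then $\Gamma\le3\epsilon/4$. Since $\mathbb E\,U_1(s_1^\dagger)\ge\mathbb E\,V_1^*(s_1^\dagger)\ge V^*$, the output satisfies $V^{\pi,\nu}\ge V^*-\epsilon$.

*Step 4: an unsuccessful round refutes many hypotheses.* If the algorithm does not stop, then $\Gamma\ge\epsilon/4$. Telescoping gives
$$\Gamma=\sum_h\mathbb E\big[U_h(s_h^\dagger)-y_h(x_h)\big].\tag{6}$$

Let $\mathbb E_f$ denote expectation over the draw in line 3 at $(h,s)$. Then $\lambda W_h(s)-\lambda\mathbb E_fv_f(s)$ is the entropy of that draw, which is at most $\ln|\mathcal G|\le\lambda\alpha$. Hence
$$U_h(s)\le\mathbb E_fv_f(s)+2\alpha.$$

Let $q_h(s)$ be the probability that the drawn $f$ is removed from $\mathcal G_h(s)$ by the update. If $f$ remains, then $v_f(s)\le\hat Q_h(s,a_f(s))+\alpha$. If it is removed, we still have $v_f(s)-y_h(s,a_f(s))\le H$. Using (5),
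$$\mathbb E\big[U_h(s_h^\dagger)-y_h(x_h)\big]\le4\alpha+H\,\mathbb E\,q_h(s_h^\dagger).$$
Since $4H\alpha=\epsilon/8$, equation (6) implies
$$\sum_h\mathbb E\,q_h(s_h^\dagger)\ge\frac\epsilon{8H}.\tag{7}$$

*Step 5: there are few unsuccessful rounds.* Using Lemma 4, define
$$\Phi=\sum_h\sum_s\omega_h(s)W_h(s).$$
The pools stay nonempty by Step 3, so $0\le W_h\le H+\alpha\le2H$. Hence $0\le\Phi\le2H^2d\ell$ at all times.

Pools only shrink, and an update lowers $W_h(s)$ by
$$-\frac1\lambda\ln(1-q_h(s))\ge\frac{q_h(s)}\lambda.$$
By Lemma 4 and (7), every unsuccessful round lowers $\Phi$ by at least $\epsilon/(8H\lambda)$. There are therefore at most $16H^3d\ell\lambda/\epsilon<J$ such rounds. The algorithm stops within $J$ rounds, and its output is correct by Step 3. ∎
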